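# Neural ODEs Observed at Random Times: Global Convergence of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Jump ODEs converge to the optimal prediction of an irregularly observed process, provided that their weights globally minimize a non-convex loss. We prove that stochastic gradient descent (SGD) reaches this prediction. The vector field is a single wide network that receives the time elapsed since the last observation, and the weight decay is halved whenever the gradient becomes small. Suppose that the gaps between observations have a non-increasing density and that the loss gives extra weight to short gaps. Then SGD finds the conditional expectation whenever it follows a Lipschitz vector field of the network's inputs. This holds from every initialization and for every finite time horizon. It covers plain neural ODEs in data space, fitted by single shooting. The proof shows that, at a stationary point, the excess risk is controlled by the weight decay penalty. When the network also receives the last observation, the guarantee holds for the original loss and arbitrary observation times. For the Euler scheme and a smooth target, it then comes with polynomial bounds on width, sample size and number of steps.

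## 1 Introduction

Many time series consist of irregularly timed measurements of a process

$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t \tag{1}$$

with unknown coefficients. A neural ODE (Chen et al., 2018) forecasts such a process by integrating a learned vector field, starting from the last measurement. Herrera et al. (2021) introduced the Neural Jump ODE (NJ-ODE) and proved that its forecast converges to the conditional expectation as the networks and the sample grow.

Their theorem concerns global minimizers of the loss, whereas the model is trained by gradient methods. The loss remains non-convex even for an infinitely wide network, because the vector field is evaluated along its own trajectories. Herrera et al. considered a guarantee for gradient methods to be out of reach. Convergence results for related models typically assume a small initial loss, or assume that training converges.

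**Contribution.** We prove that SGD converges to the conditional expectation from every initialization. Our main result shows that random observation times make this possible without any enlargement of the state space. With random gaps, the loss measures the forecast at all horizons, and a reparametrization of time becomes a descent direction. We also give an example in which the same network and algorithm succeed with random gaps and fail with a constant gap. A second result treats the inputs and the loss of the original NJ-ODE. Both results concern finite networks, finite samples and discrete gradient steps.

**Precise statements.** The main text describes the method and the ideas of the proofs. The assumptions, formal theorems and complete proofs are in the appendix.

## 2 Problem statement

A path of $X$ is observed at times $0=t_0<t_1<\dots<t_n\le T$. Choose $i$ uniformly from $\{1,\dots,n\}$ and put

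$$\tau=t_{i-1},\qquad x=X_{t_{i-1}},\qquad S=t_i-t_{i-1},\qquad X'=X_{t_i}. \tag{2}$$

The vector field receives a *context* $c$, for instance $c=\tau$ or $c=(\tau,x)$. We call $(x,c,S,X')$ a *segment*. The optimal prediction of $X'$ is

$$\hat X=\mathbb E[X'\mid x,c,S].$$

Given independent segments, we want SGD to produce a forecast close to $\hat X$ in $L^2$.

**Example.** A deterministic system is started from a known random state $x$. Its state is measured with noise at a uniformly distributed time $S$. Here $c$ is empty and $\hat X$ is the true state at time $S$. The task is to fit an ODE to trajectories.

## 3 Background

**Single shooting.** The direct way to fit an ODE is to solve it from the known initial state and minimize the distance to later measurements. This objective can have many local minima, and its sensitivity can grow exponentially with the horizon (Ribeiro et al., 2020).

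**Neural Jump ODE.** The NJ-ODE resets a latent state at each observation and evolves it by a neural ODE until the next one. It differs from the ODE-RNN of Rubanova et al. (2019) in particular by its inputs: the vector field receives the last observation, its time, and the time elapsed since then. If the reset reproduces the observation exactly, the NJ-ODE loss reduces to the squared forecast error just before the next observation.

## 4 Proposed method – SGD with halved weight decay

**Model.** In terms of the elapsed time $s$, the latent state and the forecast are

$$H(0)=(x,\rho(x)),\qquad \dot H(s)=f_\theta(H(s),c,s),\qquad Y(s)=PH(s).$$

Here $P$ selects the first block of coordinates. The second block and its jump network $\rho$ are optional. The field $f_\theta$ is a network with one hidden layer of width $M$, whose weights are shared across all times. All weights of $f_\theta$ and $\rho$ are trained. The hidden weights of $f_\theta$ are parametrized by their displacement from random reference values.

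**Objective function.** For a batch of $B$ segments we use

$$\hat\Phi_B(\theta)=\frac1B\sum_{k=1}^B S_k^{-\kappa}\,|X'_k-Y_k(S_k)|^2 .$$

The choice $\kappa=0$ gives the NJ-ODE loss. Our main result uses $\kappa>1$. For the SDE (1), one can take $\kappa=3/2$.

**Algorithm 1.** The inputs are $\theta_0$, an initial weight decay $\lambda_0\in(0,1]$, a number $J$ of halvings, a step size $\eta$, a tolerance $\delta$ and a batch size $B$. Start with $\theta=\theta_0$ and $j=0$.

1. Draw $B$ new segments and compute $g=\nabla\hat\Phi_B(\theta)+2\lambda_j\theta$, where $\lambda_j=2^{-j}\lambda_0$.
2. If $|g|>\delta$, replace $\theta$ by $\theta-\eta g$ and go to step 1.
3. Otherwise stage $j$ ends. If $j=J$, return $\theta$. If $j<J$, increase $j$ by one and go to step 1.

## 5 Main result – global convergence guarantee

The formal versions of the following statements are Theorems E.1 and E.2 and Corollary E.3.

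**Theorem 5.1 (informal).** *Suppose that the gap $S$ has a non-increasing density and that $1<\kappa\le2$. Suppose also that the conditional expectation solves $\dot m=f^*(m,c,s)$ for some field $f^*$ that is Lipschitz in $m$. Given an accuracy and a bound on $|\theta_0|$, Algorithm 1 reaches that accuracy with high probability from every such $\theta_0$, for a suitable schedule and all sufficiently large widths and batch sizes.*

**Theorem 5.2 (informal).** *If the context contains the last observation, the same conclusion holds with $\kappa=0$, for every distribution of the gaps and every square integrable target. For an Euler scheme with a fixed grid and a fixed smooth target, accuracy $\varepsilon$ requires width, sample size and number of steps polynomial in $1/\varepsilon$.*

The proof of Theorem 5.1 has three steps.

**A descent direction.** To forecast at horizon $s$, run the model until the slightly earlier time $s-\epsilon\chi(s)$, and follow the true field for the remaining time. The new trajectories again solve an ODE. Their error is the model's earlier error, amplified by a controlled amount. Because short gaps carry more weight, the choice $\chi(s)=se^{-\Lambda s}$ lowers the excess risk at a rate proportional to the excess risk itself.

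**Its effect on the penalty.** This deformation differentiates the vector field, so it can be very long in parameter space. However, it is a change of coordinates in space and time. A commutator estimate shows that it changes the squared norm of the field only at a bounded relative rate. At a stationary point the effects on the risk and on the penalty must balance. Up to small errors, this gives

$$\text{excess risk}\ \le\ C\,\lambda\,(1+|\theta|^2). \tag{3}$$

The constant $C$ does not depend on the size of the weights or on how unstable the learned flow is.

**Halving the weight decay.** Halving $\lambda$ removes half of the penalty. By (3), this is a fixed fraction of the penalized excess risk, which therefore decays geometrically over the stages.

## 6 Examples

### 6.1 Processes covered by the guarantee

Consider (1) with Lipschitz coefficients, observed at independent Poisson times or sorted uniform times. Proposition B.1 verifies the hypotheses of Theorem 5.1 in the following cases:

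- With $c=\tau$, they hold for every ODE, every SDE with affine drift and every scalar SDE. This includes the Black–Scholes and Ornstein–Uhlenbeck models.
- With $c=(\tau,x)$, they hold for every such SDE in every dimension.

They also hold in the example of Section 2 if the field is Lipschitz, $\mathbb E|x|^2<\infty$, the noise is independent and centered with finite variance, and $1<\kappa<3/2$.

### 6.2 Regular versus random observation times

Let the true flow rotate $\mathbb R^2$ with angular velocity $\pi$, and let $x=\pm(1,0)$ with equal probabilities. Use no context and no additional latent coordinates. Draw half of the reference hidden weights as in Appendix A.2. Obtain the other half by changing the sign of the coordinate that multiplies the second state variable. Start from $\theta_0=0$.

If $S$ is uniform on $(0,1]$, Theorem E.2 applies, since Lemma C.4 holds for each half of the neurons. The risk can therefore be made arbitrarily small.

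Now let $S\equiv1$, so that $X'=-x$. Reflection in the first axis acts orthogonally on $\theta$ by exchanging paired neurons and changing signs. It preserves the loss of every segment, because all data lie on that axis. Hence every iterate is fixed by the reflection, and the learned flow preserves the axis.

Trajectories on a line cannot cross, an obstruction used by Dupont et al. (2019). The first coordinates of the two forecasts thus satisfy $y_+>y_-$, and the risk is

$$\tfrac12\big((y_++1)^2+(y_--1)^2\big)\ge1$$

at every iteration, for every width and schedule. So the assumption on the gaps cannot be dropped from a guarantee that covers all initializations.

## 7 Related work

**Neural Jump ODEs.** The consistency theorem has been extended to path-dependent processes (Krach et al., 2022), noisy and dependent observations (Andersson et al., 2024) and function-valued processes (Krach et al., 2026). These works allow more general observations than we do. To our knowledge, their guarantees all concern global minimizers.

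**Training continuous-depth models.** The closest work is Barboni et al. (2022), who also use kernel and random-feature vector fields. They prove a local Polyak–Łojasiewicz inequality for a finite dataset and leave the general case of a large initial loss open. Marion et al. (2024) also rely on a local inequality. The mean-field analyses of Lu et al. (2020) and Ding et al. (2022) identify the limit of training under additional conditions, including its existence. Isobe (2023) proves convergence to a critical point. Gassiat and Suciu (2024) obtain global results for steering a single trajectory. These analyses allow separate parameters at each depth. We treat one shared network and the population risk.

**System identification.** Hardt et al. (2018) prove that projected SGD learns a class of linear systems. For nonlinear systems, local minima are usually addressed by multiple shooting (Ribeiro et al., 2020) or by a homotopy that couples the model to the data (Ko et al., 2023).

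**Tools.** Testing stationarity against changes of coordinates is the method of Pohozaev (1965). Obtaining a small penalty by varying its coefficient is related to the monotonicity argument of Struwe (1988). Lamm (2010) combines such ideas for harmonic maps. Our comparison with the true flow resembles the weak–strong uniqueness argument of Dafermos (1979). Lemma C.3 is a commutator estimate of the type used by Kato and Ponce (1988) and Serfaty (2020). The relation between powers of the ReLU and spline kernels appears in Bach (2023). We prove the versions that we need.

## 8 Conclusion

We showed that SGD with halved weight decay trains a neural ODE to the conditional expectation. The guarantee holds if the observation times are random and the target is a flow, or if the last observation is an input.

The results have several limits. The readout is a fixed projection. We cover two pairs of activation and weight distribution, in a regime where the hidden weights move little, although the flow is not linearized. For the exact ODE, the resource bounds are exponential in a power of $1/\varepsilon$, even for smooth targets. We do not know whether Theorem 5.1 holds for $\kappa=0$ or without weight decay.

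# Appendix

## A Setup

### A.1 Data

Fix $T>0$. A segment is a random vector $(x,c,S,X')$ in $\mathbb R^d\times\mathbb R^{d_c}\times(0,T]\times\mathbb R^d$, where $d_c\ge0$ and $x,X'$ are square integrable. Put $\hat X=\mathbb E[X'\mid x,c,S]$. We fix $\kappa\in[0,2]$ and always assume

$$\mathbb E\big[S^{-\kappa}|\hat X-x|^2\big]+\mathbb E\big[S^{2-2\kappa}|X'-x|^2\big]<\infty . \tag{4}$$

For $\kappa=0$ this is automatic.

### A.2 Model

Let $d_H\ge d$, $D=d_H+d_c+1$ and $Q=[-\pi/2,\pi/2]^{D-1}\times[0,T]$. Choose $b_0>\max_{\xi\in Q}|\xi|$. For $\omega\in\mathbb R^{D+1}$ write $\varphi_\omega(\xi)=\varphi(\omega\cdot(\xi,1))$.

The reference weights $\omega_1,\dots,\omega_M$ are independent copies of $\omega=\nu\,(e,\beta)$. The direction $e$ is uniform on the unit sphere of $\mathbb R^D$, the bias $\beta$ is uniform on $[-b_0,b_0]$, and $\nu,e,\beta$ are independent. We allow either of two choices:

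- $\varphi(y)=\max(y,0)^2$ and $\nu=1$;
- $\varphi=\tanh$, and $\nu$ has density $9\nu^{-10}$ on $[1,\infty)$.

In both cases $\varphi'$ is Lipschitz and $\mathbb E|\omega|^8<\infty$. Define

$$N_\theta(\xi)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\,\varphi_{\omega_j+w_j}(\xi),\qquad f_\theta(h,c,s)=N_\theta(\arctan h,\arctan c,s),$$

where $a_j\in\mathbb R^{d_H}$ and $\arctan$ acts coordinatewise. Herrera et al. similarly bound the inputs by $\tanh$ in their implementation.

The jump network $\rho$ is a $\tanh$ network of any fixed size, applied to $\arctan x$, with values in $\mathbb R^{d_H-d}$. The parameter $\theta$ consists of $a$, $w$ and the weights of $\rho$. Its Euclidean norm is $|\theta|$.

Let $P$ be the projection onto the first $d$ coordinates. For an offset $o\in\{0,x\}$, the model is

$$H(s)=(x-o,\rho(x))+\int_0^sf_\theta(H(\lfloor t\rfloor),c,\lfloor t\rfloor)\,dt,\qquad Y(s)=o+PH(s). \tag{5}$$

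For the exact ODE, $\lfloor t\rfloor=t$. For the Euler scheme, $\lfloor t\rfloor$ is $t$ rounded down to a multiple of a fixed step $\Delta$. The excess risk and its penalized version are

$$\mathcal E(\theta)=\mathbb E\big[S^{-\kappa}|Y(S)-\hat X|^2\big],\qquad F_\lambda(\theta)=\mathcal E(\theta)+\lambda|\theta|^2 .$$

The expectation is over the segment, with the reference weights held fixed.

### A.3 Assumptions and constants

We work under one of two assumptions.

**Assumption 1 (random gaps).** We have $\kappa\in(1,2]$ and $o=0$, and the ODE is solved exactly. For some $L\ge0$:

1. Given $(x,c)$, the gap $S$ has a density $q$ on $(0,T]$ such that $e^{-Ls}q(s)$ is non-increasing.
2. There is a continuous $f^*:\mathbb R^d\times\mathbb R^{d_c}\times[0,T]\to\mathbb R^d$ that is $L$-Lipschitz in its first argument. The solution of $\dot m=f^*(m,c,s)$, $m(0)=x$, satisfies $m(S)=\hat X$ and $\mathbb E|\dot m(S)|^2<\infty$.

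**Assumption 2 (last observation as input).** We have $\kappa=0$ and $o=x$, and $c$ contains $x$. Either the ODE is solved exactly, or the Euler scheme is used and $S\in\Delta\mathbb N$.

Smooth means $C^\infty$ on the whole Euclidean space. We say that the *target is smooth* if $(x,c)$ is bounded and the following holds. Under Assumption 1, $f^*$ is the restriction of a smooth function. Under Assumption 2, $\hat X=x+\tilde m(c,S)$ for a smooth $\tilde m$ with $\tilde m(\cdot,0)=0$.

Constants $C$ may depend on the distribution of the segment and on the fixed features of the model. They never depend on $M$, $\theta$, $\lambda$ or the radius $R\ge1$. We write $\Gamma=\Gamma(R)$ for a bound of the form

$$\exp\big((2+R)^C\big)\quad\text{for the exact ODE},\qquad (2+R)^C\quad\text{for the Euler scheme}.$$

Its exponent may increase from line to line. In Theorem E.2, we fix one such function that is valid in all preceding results.

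## B The conditional expectation as a flow

**Proposition B.1.** *Let $X$ solve (1) with a deterministic initial value. Suppose that $\mu,\sigma$ are measurable, and Lipschitz with linear growth in space, uniformly in time. Suppose that $\mu$ is continuous. Independently of $X$, draw $n\ge1$ and then $n$ sorted uniform times in $[0,T]$. The segment (2) satisfies (4) and both conditions of Assumption 1, with $\kappa=3/2$, in each of these cases:*

*(a) $c=(\tau,x)$;*

*(b) $c=\tau$, and either $\sigma=0$ or $\mu$ is affine in space;*

*(c) $c=\tau$ and $d=1$.*

A Poisson process conditioned on having at least one point is a special case.

*Proof.* Given $(n,i,\tau)$, the density of $S$ is proportional to $(T-\tau-s)^{n-i}\mathbf 1_{\{s\le T-\tau\}}$. By independence, conditioning also on $x$ does not change it. Mixtures of non-increasing densities are non-increasing, which proves condition 1.

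Let $X^{\tau,x}$ be the solution started from $x$ at time $\tau$. Put

$$m(x,\tau,s)=\mathbb E X^{\tau,x}_{\tau+s},\qquad \tilde\mu(x,\tau,s)=\mathbb E\,\mu(\tau+s,X^{\tau,x}_{\tau+s}).$$

As in Herrera et al. (2021, Appendix B), the Markov property gives $\hat X=m(x,\tau,S)$, and $\partial_sm=\tilde\mu$. The solution is $L^2$-continuous in $(x,\tau,s)$, with $L^2$ norm at most $C(1+|x|)$. Thus $\tilde\mu$ is continuous and has linear growth. It follows that $|\hat X-x|\le CS(1+|x|)$ and $\mathbb E|\dot m(S)|^2<\infty$. Also $\mathbb E[|X'-x|^2\mid S]\le CS$, so (4) holds.

In case (a), take $f^*=\tilde\mu(x,\tau,s)$, which does not depend on the state. In case (b), take $f^*(z,\tau,s)=\mu(\tau+s,z)$.

In case (c), pathwise uniqueness and continuity imply that solutions preserve their initial order. Let $L$ be the Lipschitz constant of $\mu$. For $x>y$, this gives

$$|\tilde\mu(x,\tau,s)-\tilde\mu(y,\tau,s)|\le L\big(m(x,\tau,s)-m(y,\tau,s)\big).$$

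Gronwall's inequality yields $m(x,\tau,s)-m(y,\tau,s)\ge e^{-LT}(x-y)$. So $m(\cdot,\tau,s)$ is a bijection of $\mathbb R$ whose inverse is jointly continuous. The composition of $\tilde\mu$ with this inverse is the required $L$-Lipschitz field.

In all cases, extend $f^*$ by clipping $\tau$ to $[0,T]$ and then $s$ to $[0,T-\tau]$. ∎

## C The kernel of the hidden layer

Put $K(\xi,\xi')=\mathbb E[\varphi_\omega(\xi)\varphi_\omega(\xi')]$. For a finite signed measure $p$ on $Q$, write

$$Kp=\int K(\cdot,\xi')\,p(d\xi'),\qquad \|p\|_K^2=\iint K\,dp\,dp=\mathbb E\Big|\int\varphi_\omega\,dp\Big|^2,\qquad \hat p(k)=\int e^{ik\cdot\xi}\,p(d\xi).$$

For vector measures, $K$ acts on each component and the squared norms are summed. Let $\gamma=5$ for the squared ReLU and $\gamma=10$ for $\tanh$.

**Lemma C.1.** *For $|\xi|,|\xi'|<b_0$ we have*

$$K(\xi,\xi')=K_1(\xi-\xi')+K_2(\xi,\xi'),\qquad K_1(z)=\int e^{ik\cdot z}V(k)\,dk .$$

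*The kernel $K_2$ is $C^\infty$ on this domain. The function $V$ is smooth, even and positive, and is a constant multiple of $|k|^{-D-\gamma}$ for $|k|\ge1$.*

*Proof.* For $u,u'\in(-b_0,b_0)$, put $z=u-u'$ and

$$k_0(u,u')=\mathbb E\big[\varphi(\nu(u+\beta))\,\varphi(\nu(u'+\beta))\big].$$

Write $\simeq$ for equality up to a $C^\infty$ function. It suffices to show that, for some $c_0>0$,

$$k_0(u,u')\simeq c_0\int_{|y|\ge1}|y|^{-1-\gamma}e^{iyz}\,dy . \tag{6}$$

Indeed, substitute $u=e\cdot\xi$ and $u'=e\cdot\xi'$, average over $e$, and use polar coordinates. Extending $V$ to the unit ball changes only the smooth term.

For the squared ReLU, put $l=b_0+(u+u')/2$. Then

$$k_0=\frac1{2b_0}\int_{|z|/2}^{l}\big(y^2-z^2/4\big)^2\,dy\simeq-\frac{|z|^5}{120\,b_0}.$$

The sixth derivative of this function of $z$ is a negative multiple of the Dirac mass. Up to a smooth function, so is the sixth derivative of the integral in (6). This proves (6).

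For $\tanh$, the identity $1-\tanh a\tanh b=(\tanh a-\tanh b)\coth(a-b)$ gives

$$\int_{\mathbb R}\big[1-\tanh(\nu(u+\beta))\tanh(\nu(u'+\beta))\big]\,d\beta=2z\coth(\nu z).$$

On $|\beta|>b_0$, the derivatives of order $j$ of the integrand in $(u,u')$ are bounded by $C_j\nu^je^{-2\nu(|\beta|-\max(|u|,|u'|))}$. This region therefore contributes a smooth function after averaging over $\nu$. Hence $k_0\simeq-b_0^{-1}\mathbb E[z\coth(\nu z)]$.

The partial fraction expansion of $\coth$ gives

$$z\coth z=1+\sum_{j\ge1}\frac{2z^2}{z^2+\pi^2j^2}=1+\int_{\mathbb R}(1-\cos yz)\,n_0(y)\,dy,\qquad n_0(y)=\frac{\pi}{4\sinh^2(\pi y/2)}.$$

After rescaling and averaging,

$$\mathbb E[z\coth(\nu z)]=\mathbb E[\nu^{-1}]+\int_{\mathbb R}(1-\cos yz)\,n_1(y)\,dy,\qquad n_1(y)=\frac9{|y|^{11}}\int_0^{|y|}t^{10}n_0(t)\,dt .$$

Near zero, $n_1(y)=O(y^{-2})$, so the region $|y|\le1$ contributes a smooth function. For $|y|\ge1$, the function $n_1$ is a positive multiple of $|y|^{-11}$ plus an exponentially decaying term. This proves (6). ∎

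**Lemma C.2.** *On measures supported in $Q$, the norm $\|p\|_K$ is equivalent to $\|p\|_*=(\int|\hat p|^2V)^{1/2}$. Hence it is equivalent to the norm of the Sobolev space $H^{-(D+\gamma)/2}(\mathbb R^D)$.*

*Proof.* A kernel that is smooth near $Q\times Q$ can be cut off so that its Fourier transform is a Schwartz function. It then defines a Hilbert–Schmidt form in $\hat p\in L^2(V\,dk)$. Such a form is bounded, and tends to zero along weakly null sequences. Since

$$\|p\|_K^2=\|p\|_*^2+\iint K_2\,dp\,dp, \tag{7}$$

we obtain $\|p\|_K\le C\|p\|_*$.

If the converse fails, there are $p_n$ with $\|p_n\|_*=1$ and $\|p_n\|_K\to0$. A subsequence converges weakly in the Sobolev space to a distribution $p$ supported in $Q$. We show that $p=0$. Then (7) gives $\|p_n\|_K\to1$, a contradiction.

For $\tanh$, Fatou's lemma gives $\langle p,\varphi_\omega\rangle=0$ almost surely, and thus on a set of positive Lebesgue measure. This function of $\omega$ is real analytic, so it vanishes identically. Differentiate it in the first $D$ coordinates at $\omega=(0,\beta)$. Since $\tanh$ is not a polynomial, all moments of $p$ vanish. Hence $p=0$.

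For the squared ReLU, let $\psi\in C_c^\infty(-b_0,b_0)$ and let $a$ be continuous on the sphere. Taylor's formula gives $\psi(u)=\frac12\int\varphi(u+\beta)\psi'''(-\beta)\,d\beta$. By Cauchy–Schwarz,

$$\big|\big\langle p_n,\ \mathbb E_e[a(e)\psi(e\cdot\xi)]\big\rangle\big|\le C\|p_n\|_K\longrightarrow0 .$$

Since $a$ is arbitrary, $\langle p,\psi(e\cdot\xi)\rangle=0$ for every $e$. Taking for $\psi$ sines and cosines, cut off near $\pm b_0$, gives $\hat p=0$. ∎

We call an operator *admissible* if it has the form

$$\mathcal DN=\mathcal D_0N+b,\qquad \mathcal D_0N=(v\cdot\nabla)N+AN,$$

where $v$, $A$ and $b$ are smooth functions on $\mathbb R^D$ with values in $\mathbb R^D$, $\mathbb R^{d_H\times d_H}$ and $\mathbb R^{d_H}$.

**Lemma C.3.** *For every admissible $\mathcal D$ there is $C_{\mathcal D}$ such that all finite $\mathbb R^{d_H}$-valued measures $p$ on $Q$ satisfy*

$$\Big|\int\mathcal D_0(Kp)\cdot dp\Big|\le C_{\mathcal D}\|p\|_K^2,\qquad \Big|\int b\cdot dp\Big|\le C_{\mathcal D}\|p\|_K .$$

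*Proof.* We may assume that the coefficients have compact support. Pairing with a test function and multiplication by a test function are bounded on the Sobolev space of Lemma C.2. This proves the bound for $b$. It also bounds the term with $A$, which is at most $\sum_{k,l}\|A_{kl}p^k\|_K\|p^l\|_K$.

The transport term acts on each component separately, so let $p$ be scalar. The contribution of $K_2$ is a form with a smooth kernel and is bounded by $C\|p\|_*^2$. Since $\partial_lK_1$ is odd, the contribution of $K_1$ is the sum over $l$ of

$$\frac12\iint\big(v_l(\xi)-v_l(\xi')\big)\,\partial_lK_1(\xi-\xi')\,p(d\xi)\,p(d\xi').$$

With $e^{iy\cdot\xi}$ in place of $v_l(\xi)$, this equals

$$\frac i2\int\big[k_lV(k)-(k_l+y_l)V(k+y)\big]\,\hat p(k+y)\,\overline{\hat p(k)}\,dk . \tag{8}$$

We have $|\nabla(k_lV)|\le CV$ and $V(k')\le C(1+|k-k'|)^{D+\gamma}V(k)$. By the mean value theorem, the bracket is bounded in absolute value by

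$$C(1+|y|)^{D+\gamma+1}\sqrt{V(k)V(k+y)} .$$

Cauchy–Schwarz bounds (8) by $C(1+|y|)^{D+\gamma+1}\|p\|_*^2$. Integrate against the rapidly decreasing Fourier transform of $v_l$ and apply Lemma C.2. ∎

For a finite network, put

$$K^w(\xi,\xi')=\frac1M\sum_j\varphi_{\omega_j+w_j}(\xi)\varphi_{\omega_j+w_j}(\xi'),\qquad d_M(R)=\sup_{|w|\le R}\ \sup_{Q\times Q}\big(|K^w-K|+|\nabla_\xi(K^w-K)|\big).$$

We will use the condition

$$\frac1M\sum_j(1+|\omega_j|)^4\le1+\mathbb E(1+|\omega|)^4 . \tag{9}$$

**Lemma C.4.** *Condition (9) fails with probability at most $C/M$, and $\mathbb E\,d_M(R)\le CR^4M^{-1/(2D+2)}$.*

*Proof.* The first claim is Chebyshev's inequality.

Consider the function $(\varphi_\omega(\xi),\nabla\varphi_\omega(\xi))\,\varphi_\omega(\xi')$ on $Q\times Q$. Its size and its Lipschitz constant in $(\xi,\xi')$ are at most $C(1+|\omega|)^4$. Its local Lipschitz constant in $\omega$ is at most $C(1+|\omega|)^3$.

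Replacing $w$ by zero thus changes the empirical average by at most $CM^{-1}\sum_j(R+|\omega_j|)^3|w_j|$. By Cauchy–Schwarz, the supremum of this over $|w|\le R$ has expectation at most $CR^4M^{-1/2}$.

For $w=0$, take an $\epsilon$-net of $Q\times Q$ with at most $C\epsilon^{-2D}$ points. Summing variances bounds the expected maximal error on the net by $C\epsilon^{-D}M^{-1/2}$. Passing to all points adds $C\epsilon$ in expectation. Choose $\epsilon=M^{-1/(2D+2)}$. ∎

## D Variations of the Neural Jump ODE

Throughout this section, (9) holds, $|\theta|\le R$ and $0<\lambda\le1$.

### D.1 Regularity of the objective function

**Lemma D.1.** *On the ball of radius $R$, the function $F_\lambda$, its gradient and the Lipschitz constant of its gradient are bounded by $\Gamma$. The vector $g=\nabla\hat\Phi_B(\theta)+2\lambda\theta$ satisfies*

$$\mathbb Eg=\nabla F_\lambda(\theta),\qquad \mathbb E|g-\nabla F_\lambda(\theta)|^2\le\Gamma^2/B .$$

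*Proof.* On $Q\times\{|w_j|\le R\}$, the function $(\xi,w_j)\mapsto\varphi_{\omega_j+w_j}(\xi)$, its gradient and the Lipschitz constant of its gradient are bounded by $C(R+|\omega_j|)^2$. By Cauchy–Schwarz and (9), the same three quantities for $(\xi,\theta)\mapsto N_\theta(\xi)$ are bounded by $(2+R)^C$, uniformly in $M$. Such bounds then hold for $f_\theta$ in $(h,\theta)$. They also hold for $\rho$ in its weights.

The derivative $\nabla_\theta H$ solves the linearization of (5). Gronwall's inequality bounds this derivative and its Lipschitz constant in $\theta$ by $\Gamma$. For the Euler scheme, iterate over the fixed number of steps instead.

Since $Y(0)=x$ does not depend on $\theta$, integration from $0$ to $s$ gives

$$|Y(s)-x|+|\nabla_\theta Y(s)|+\operatorname{Lip}_\theta\big(\nabla_\theta Y(s)\big)\le\Gamma s. \tag{10}$$

By (4) and dominated convergence,

$$\nabla\mathcal E=2\,\mathbb E\big[S^{-\kappa}\nabla_\theta Y(S)^\top(Y(S)-\hat X)\big].$$

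The bounds on $F_\lambda$ follow from (4), (10) and $\kappa\le2$. The gradient for one segment is the same integrand with $X'$ in place of $\hat X$. It has the same expectation, and its norm is at most $\Gamma(S^{2-\kappa}+S^{1-\kappa}|X'-x|)$. This is square integrable by (4). ∎

### D.2 The adjoint measure

Write $\xi(s)=(\arctan H(s),\arctan c,s)$. For continuous $\psi:Q\to\mathbb R^{d_H}$, let $Z_\psi$ solve

$$Z_\psi(s)=\int_0^s\big[\partial_hf_\theta\,Z_\psi+\psi(\xi)\big](\lfloor t\rfloor)\,dt, \tag{11}$$

where $\partial_hf_\theta$ is evaluated along the trajectory. This is the first-order response of $H$ to adding $\psi$ to $N_\theta$.

As in Lemma D.1, $|Z_\psi(s)|\le\Gamma s\|\psi\|_\infty$. By the Riesz representation theorem, there is a vector measure $p_\theta$ on $Q$, of total variation at most $\Gamma$, such that

$$\int\psi\cdot dp_\theta=2\,\mathbb E\big[S^{-\kappa}(Y(S)-\hat X)\cdot PZ_\psi(S)\big]. \tag{12}$$

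In particular,

$$\nabla_{a_j}\mathcal E(\theta)=M^{-1/2}\int\varphi_{\omega_j+w_j}\,dp_\theta. \tag{13}$$

Define

$$\Pi_\lambda(\theta)=\lambda(1+|\theta|^2)+\frac{\Gamma(R)}{\lambda}\big(|\nabla F_\lambda(\theta)|+d_M(R)\big).$$

The large factor $\Gamma$ multiplies only the gradient and the finite-width error. Both can be made arbitrarily small for fixed $R$ and $\lambda$.

**Proposition D.2.** *For every admissible $\mathcal D$ there is a constant $C_{\mathcal D}$ such that*

$$\Big|\int\mathcal DN_\theta\cdot dp_\theta\Big|\le C_{\mathcal D}\,\Pi_\lambda(\theta).$$

*Proof.* Write $p=p_\theta$, $G=\nabla F_\lambda(\theta)$ and $\epsilon=|G|+d_M(R)$. From $2\lambda a=G_a-\nabla_a\mathcal E$ and (13),

$$2\lambda N_\theta=M^{-1/2}\sum_jG_{a_j}\varphi_{\omega_j+w_j}-K^wp .$$

Cauchy–Schwarz, (9) and the bound on the total variation of $p$ give

$$\|2\lambda N_\theta+Kp\|_{C^1(Q)}\le\Gamma\epsilon. \tag{14}$$

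By (13), we also have $|\nabla_a\mathcal E|^2=\iint K^w(\xi,\xi')\,p(d\xi)\cdot p(d\xi')$. Since $|G|\le\Gamma$, it follows that

$$\|p\|_K^2\le(2\lambda|\theta|+|G|)^2+\Gamma d_M(R)\le8\lambda^2|\theta|^2+\Gamma\epsilon. \tag{15}$$

Now decompose

$$\mathcal DN_\theta=b-\frac1{2\lambda}\mathcal D_0(Kp)+\frac1{2\lambda}\mathcal D_0(2\lambda N_\theta+Kp).$$

Lemma C.3 and (14) bound its integral against $p$ by

$$C_{\mathcal D}\big(\|p\|_K+\|p\|_K^2/\lambda+\Gamma\epsilon/\lambda\big).$$

Use $\|p\|_K\le\lambda+\|p\|_K^2/\lambda$ and (15). ∎

## E Theoretical convergence results

### E.1 Stationary points of the objective function

**Theorem E.1.** *Suppose that Assumption 1 or Assumption 2 holds. For every $\alpha>0$ there is $C_\alpha\ge1$ with the following property. For all widths $M$, all reference weights satisfying (9), all $\lambda\in(0,1]$, all $R\ge1$ and all $|\theta|\le R$,*

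$$\mathcal E(\theta)\le\alpha+C_\alpha\Big[\lambda(1+|\theta|^2)+\frac{\Gamma(R)}\lambda\big(|\nabla F_\lambda(\theta)|+d_M(R)\big)\Big].$$

*If the target is smooth, $\alpha=0$ is allowed.*

The idea is to find one admissible operator, independent of $\theta$, whose variation dominates the excess risk.

*Proof under Assumption 1.*

**Step 1: a smooth comparison field.** Put $L_1=5L+1$. We construct a smooth field $\tilde f(z,c,s)$, compactly supported in $(z,c)$ and $L_1$-Lipschitz in $z$, such that

$$u(s)=\dot m(s)-\tilde f(m(s),c,s)$$

has $\mathbb E|u(S)|^2$ as small as we wish.

Let $\psi_k$ be a smooth cutoff with values in $[0,1]$. Let it equal one on the ball of radius $k$, vanish outside radius $2k$, and have gradient at most $2/k$. Put $C_k=\sup_{|c|\le2k,\,s\le T}|f^*(0,c,s)|$. For $k'\ge\max(k,2C_k)$, the field $\psi_{k'}(z)\psi_k(c)f^*(z,c,s)$ has Lipschitz constant in $z$ at most

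$$L+2(C_k+2Lk')/k'\le L_1 .$$

At $(m(S),c,S)$, it converges to $\dot m(S)$ in $L^2$ as $k\to\infty$, by dominated convergence. Extend it constantly in $s$ beyond $[0,T]$ and mollify. This preserves the Lipschitz bound and changes the field by an arbitrarily small uniform amount. For a smooth target, large cutoffs give $u=0$ without mollification.

**Step 2: the variation.** Put

$$\Lambda=L+2L_1,\qquad \chi(s)=se^{-\Lambda s},\qquad \bar f(h,c,s)=P^\top\tilde f(Ph,c,s).$$

Abbreviate $f=f_\theta$ and define

$$Z(s)=\chi(s)\,(f-\bar f)(H(s),c,s).$$

Then $Z(0)=0$. Since $\dot H=f$, the chain rule gives

$$\dot Z-(\partial_hf)Z=\partial_s\big(\chi(f-\bar f)\big)+\chi\big((\partial_hf)\bar f-(\partial_h\bar f)f\big). \tag{16}$$

The quadratic terms $\chi(\partial_hf)f$ have cancelled, so the right side is affine in $f$.

In the variable $\xi$ we have $\partial_{h_l}=\cos^2(\xi_l)\,\partial_{\xi_l}$. Thus the right side of (16) is $(\mathcal DN_\theta)(\xi(s))$, where

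$$v=\chi\cdot\big((\bar f_l\cos^2\xi_l)_{l\le d_H},\,0,\,1\big),\qquad A=\chi'I-\chi\,\partial_h\bar f,\qquad b=-\partial_s(\chi\bar f).$$

These coefficients extend smoothly to $\mathbb R^D$, because $\tilde f$ has compact support in $(z,c)$. So $\mathcal D$ is admissible and independent of $\theta$, and $Z=Z_{\mathcal DN_\theta}$.

Put $r=Y-m$. Then $PZ=\chi\,(\dot r+u+\tilde f(m)-\tilde f(Y))$, where we omit the arguments $(c,s)$. By (12),

$$\int\mathcal DN_\theta\cdot dp_\theta=2\,\mathbb E\Big[S^{1-\kappa}e^{-\Lambda S}\,r\cdot\big(\dot r+u+\tilde f(m)-\tilde f(Y)\big)\Big], \tag{17}$$

with all functions evaluated at $S$.

**Step 3: averaging over the gap.** Condition on $(x,c)$, and put

$$q_0(s)=e^{-Ls}q(s),\qquad U(s)=s^{1-\kappa}e^{-2L_1s}|r(s)|^2 .$$

The function $r$ is $C^1$ with $r(0)=0$, and $\kappa\le2$. Hence $U$ is non-negative and Lipschitz, with $U(0)=0$.

Since $q_0$ is non-increasing, each set $\{q_0>y\}$ is an interval from $0$ to some $s_y$. Fubini's theorem gives

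$$\int_0^Tq_0\,U'\,ds=\int_0^\infty U(s_y)\,dy\ge0. \tag{18}$$

Moreover,

$$2s^{1-\kappa}e^{-2L_1s}\,r\cdot\dot r=U'+\Big(\frac{\kappa-1}s+2L_1\Big)U,\qquad r\cdot\big(\tilde f(m)-\tilde f(Y)\big)\ge-L_1|r|^2 .$$

Insert these relations into (17), write the conditional expectation as an integral against $q$, and use (18). The terms with $L_1$ cancel, leaving

$$\int\mathcal DN_\theta\cdot dp_\theta\ge\mathbb E\Big[S^{-\kappa}e^{-\Lambda S}\big((\kappa-1)|r|^2-2S|r||u|\big)\Big].$$

Since $2S|r||u|\le\frac{\kappa-1}2|r|^2+\frac2{\kappa-1}S^2|u|^2$, we conclude that

$$\int\mathcal DN_\theta\cdot dp_\theta\ge\frac{\kappa-1}2e^{-\Lambda T}\,\mathcal E(\theta)-\frac{2T^{2-\kappa}}{\kappa-1}\,\mathbb E|u(S)|^2 .$$

Both coefficients depend only on $\kappa$, $L$ and $T$. By Step 1, we can choose $\tilde f$ so that the last term is at most $\frac{\kappa-1}2e^{-\Lambda T}\alpha$. Proposition D.2 completes the proof. ∎

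*Proof under Assumption 2.* The variable $\hat X-x$ is a square integrable function of $(c,S)$, and $S>0$. There is therefore a smooth, compactly supported $\tilde m$ with

$$\tilde m(\cdot,0)=0,\qquad \mathbb E|\hat X-x-\tilde m(c,S)|^2\le\alpha .$$

For a smooth target, a cutoff gives this with $\alpha=0$.

Let $\partial\tilde m$ denote $\partial_s\tilde m$ for the exact ODE, and $(\tilde m(c,s+\Delta)-\tilde m(c,s))/\Delta$ for the Euler scheme. In the Euler case, consider only grid times $s$. Define

$$Z(s)=P^\top\big(PH(s)-\tilde m(c,s)\big)=\int_0^sP^\top(Pf_\theta-\partial\tilde m)(\lfloor t\rfloor)\,dt .$$

Then $Z$ solves (11) with the forcing

$$P^\top(Pf_\theta-\partial\tilde m)-\sum_{l\le d}(h_l-\tilde m_l)\,\partial_{h_l}f_\theta .$$

This forcing is $\mathcal DN_\theta$ for an admissible $\mathcal D$ independent of $\theta$, because

$$(h_l-\tilde m_l)\,\partial_{h_l}=\big(\sin\xi_l\cos\xi_l-\tilde m_l\cos^2\xi_l\big)\,\partial_{\xi_l}.$$

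By (12) and the inequality $2y\cdot z\ge|y|^2-|y-z|^2$,

$$\int\mathcal DN_\theta\cdot dp_\theta=2\,\mathbb E\big[(Y(S)-\hat X)\cdot(Y(S)-x-\tilde m(c,S))\big]\ge\mathcal E(\theta)-\alpha .$$

Apply Proposition D.2. ∎

### E.2 Convergence of stochastic gradient descent

Fix $R_0\ge1$, $\lambda_0\in(0,1]$, $J\in\mathbb N$ and $\zeta\in(0,1)$. Define

$$\bar F=\Gamma(R_0),\qquad R=1+\sqrt{\bar F/\lambda_J},\qquad \Gamma=\Gamma(R),$$

$$\eta=\frac1{4\Gamma},\qquad \delta=\frac{\lambda_J^2}{4\Gamma},\qquad n_*=J+1+\Big\lceil\frac{2\bar F}{\eta\delta^2}\Big\rceil .$$

**Theorem E.2.** *Suppose that Assumption 1 or Assumption 2 holds, and let $\alpha,C_\alpha$ be as in Theorem E.1. Let*

$$B\ge\frac{32\,n_*\Gamma^2}{\zeta\delta^2},\qquad M\ge\Big(\frac{C\,\Gamma R^4}{\zeta\lambda_J^2}\Big)^{2D+2},$$

*where $C$ is a sufficiently large constant. Let $\theta_0$ be any initialization with $|\theta_0|\le R_0$. It may depend on the reference weights. With probability at least $1-\zeta$, Algorithm 1 stops after at most $n_*$ batches, and its output satisfies*

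$$\mathcal E(\theta)\le\alpha+(\bar F+4)\exp\Big(-\frac J{2C_\alpha+2}\Big).$$

*Proof.* By Lemma C.4 and Markov's inequality, with probability at least $1-\zeta/2$, condition (9) holds and $d_M(R)\le\lambda_J^2/(2\Gamma)$. Fix such reference weights.

**Descent.** Call a batch *accurate* if $|g-\nabla F_{\lambda_j}(\theta)|\le\delta/4$. Initially the penalized objective is at most $\bar F$. As long as this remains true, $|\theta|\le R-1$.

Suppose that the batch is accurate and $|g|>\delta$. The step has length at most $\eta(\Gamma+1)\le1$, so it stays in the ball of radius $R$. Lemma D.1 gives

$$F_{\lambda_j}(\theta-\eta g)\le F_{\lambda_j}(\theta)-\tfrac34\eta|g|^2+\tfrac12\Gamma\eta^2|g|^2\le F_{\lambda_j}(\theta)-\tfrac12\eta\delta^2 .$$

Halving the weight decay does not increase the objective either. Thus the objective stays in $[0,\bar F]$ while the batches are accurate, and at most $n_*$ accurate batches are needed for the algorithm to stop.

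Given that all previous batches were accurate, Chebyshev's inequality bounds the probability of an inaccurate batch by

$$16\Gamma^2/(B\delta^2)\le\zeta/(2n_*).$$

So all batches are accurate with probability at least $1-\zeta/2$. We work on this event.

**Progress between stages.** Let $\theta^{(j)}$ be the parameter at the end of stage $j$. Put

$$P_j=\lambda_j|\theta^{(j)}|^2,\qquad E_j=F_{\lambda_j}(\theta^{(j)})-\alpha .$$

We have $|\nabla F_{\lambda_j}(\theta^{(j)})|\le2\delta$ and $\Gamma(2\delta+d_M(R))\le\lambda_j^2$. Theorem E.1 therefore gives

$$E_j\le(C_\alpha+1)P_j+2C_\alpha\lambda_j .$$

Halving the weight decay lowers the objective by $P_j/2$, and the next stage does not increase it. With $\varrho=1-1/(2C_\alpha+2)\ge3/4$, we obtain

$$E_{j+1}\le E_j-P_j/2\le\varrho E_j+\lambda_j .$$

Since $E_0\le\bar F$ and $\lambda_j\le2^{-j}$, iteration yields

$$E_J\le\varrho^J\Big(\bar F+\frac1{\varrho-1/2}\Big)\le\varrho^J(\bar F+4).$$

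Finally, $\mathcal E(\theta^{(J)})\le\alpha+E_J$. ∎

**Corollary E.3.** *Suppose that Assumption 1 or Assumption 2 holds. Fix $R_0$, $\lambda_0$ and $\varepsilon,\zeta\in(0,1/2]$. There are $J,\eta,\delta,M_0,B_0$ such that, for all $M\ge M_0$, $B\ge B_0$ and $|\theta_0|\le R_0$, the output of Algorithm 1 satisfies*

$$\mathbb E|Y(S)-\hat X|^2\le T^\kappa\mathcal E(\theta)\le T^\kappa\varepsilon$$

*with probability at least $1-\zeta$.*

*For a smooth target, $M_0$, $B_0$ and the number of batches are at most $\zeta^{-C}\exp(\varepsilon^{-C})$ for the exact ODE. For the Euler scheme under Assumption 2, they are at most $(\varepsilon\zeta)^{-C}$. The exponent $C$ depends on the data distribution, the fixed features of the model, $R_0$ and $\lambda_0$.*

*Proof.* Apply Theorem E.2 with $\alpha=\varepsilon/2$ and sufficiently large $J$. For a smooth target, take $\alpha=0$ and $J=O(\log(1/\varepsilon))$. Then $R$ and $1/\lambda_J$ are at most $\varepsilon^{-C}$, and the bounds follow from the two forms of $\Gamma$. ∎

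**Remark E.4.** For segments of the form (2), with a Markov process and independent observation times, Cauchy–Schwarz gives

$$\mathbb E\big[\mathbf 1_{\{n\ge k\}}\,|Y_{t_k-}-\hat X_{t_k-}|\big]\le\big(T^\kappa\,\mathbb E[n]\,\mathcal E(\theta)\big)^{1/2}.$$

Here $Y_{t_k-}$ and $\hat X_{t_k-}$ are the forecast and the conditional expectation just before the $k$-th observation. If $\mathbb E[n]<\infty$, Corollary E.3 therefore yields the $L^1$ guarantee of Herrera et al. (2021) with high probability, with the output of SGD in place of a global minimizer.
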